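# Polynomial-Time $L^p$ Access to the Characteristic Function of Fermionic Gaussian States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cha, Jeong and Lee replaced $L^2$ sampling by $L^p$ sampling in quantum-inspired algorithms and applied the case $p=1$ to direct fidelity estimation. The sampled vector there has $4^n$ entries, so its sampler and its norm must be computed from a short description of the target state. They did this for the W state. We ask for which $p$ it can be done for all fermionic Gaussian states, of which the W state is a one-particle example. For $0<p\le4$, we show that a local Markov chain supplies both the samples and the norm in polynomial time. For every $p>4$, this chain can be exponentially slow. Our main result is that the norm nevertheless has a fully polynomial randomized approximation scheme for every even $p$, with running time polynomial in $p$ as well. Hence every stabilizer Rényi entropy of integer order at least two can be estimated efficiently for every pure Gaussian state. The underlying theorem contains the Jerrum–Sinclair theorem for the ferromagnetic Ising model as a special case. Its proof replaces canonical paths by a local measurement that distinguishes two orthogonal states.

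## 1 Introduction

Quantum-inspired algorithms assume that one can query the entries of a vector, read its norm, and sample an index with probability proportional to the squared entry (Tang, 2019). Cha et al. (2025) generalized this access to an arbitrary exponent $p$, called it $\mathrm{SQ}_p$, and argued that $p$ should be chosen to suit the task. For a vector stored in memory, a binary tree provides $\mathrm{SQ}_p$ equally well for every $p$.

Their application to direct fidelity estimation (DFE; Flammia & Liu, 2011) is different. The vector is the characteristic function $\chi_\rho$ of an $n$-qubit state, which is too long to store. They obtained $\mathrm{SQ}_1(\chi_\rho)$ for the W state from its permutation symmetry and a binomial identity. The W state is also a fermionic Gaussian state, and any such state is described by a $2n\times2n$ matrix. This leads to our question: *for which $p$ can this matrix take the place of the tree?*

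For $p=2$, Collura et al. (2024) gave an exact sampler. They estimated other norms, or equivalently stabilizer Rényi entropies, by reweighting its samples. They noted that this needs exponentially many samples in the worst case when $p>2$. Markov chains on Pauli operators are used in practice (Tarabunga et al., 2023), and averages over random Gaussian states have been computed (Turkeshi et al., 2026). To our knowledge, no polynomial-time guarantee covering all Gaussian states has been given for any $p\neq2$. In informal terms, we prove the following.

- *For $0<p\le4$, all operations of $\mathrm{SQ}_p(\chi_\rho)$ can be approximated in polynomial time. The Markov chain that does this fails for every $p>4$.*
- *For every even $p$, the norm $\|\chi_\rho\|_p$ can be approximated in time polynomial in $n$ and $p$.*

The first statement builds on recent algorithms for counting common bases of two matroids (OpenAI, 2026; Chen & Liu, 2026). Our part in it is the reduction and the analysis of the plain Metropolis chain. That approach relies on a log-concavity property that is available only for $p\le4$.

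The second statement is the main contribution. As in the Ising algorithm of Jerrum and Sinclair (1993), we pass to a dual model with parity constraints. Their analysis, and its extension by McQuillan (2013), splits the difference of two configurations into paths carrying nonnegative weights. Pfaffian identities give only a signed decomposition. We control the signs with the construction that Walgate et al. (2000) used to distinguish orthogonal states by local measurements.

Section 2 fixes notation, and Section 3 states the results. Section 4 applies them to DFE and stabilizer entropies. Sections 5 and 6 discuss limitations and conclude. The proofs are in the appendices.

## 2 Background

### 2.1 Nomenclature

We identify subsets of $[m]=\{1,\dots,m\}$ with strings in $\{0,1\}^m$. The string $x^i$ is $x$ with bit $i$ flipped. A *parity class* is the set of all strings of even weight, or of all strings of odd weight. Two strings are *adjacent* if they differ in exactly two bits.

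$A_{I,J}$ is the submatrix with rows $I$ and columns $J$, and $A_S=A_{S,S}$. $\|A\|$ is the operator norm. The Pfaffian of the empty matrix is $1$, and Pfaffians of odd order are $0$.

An *FPRAS* returns an estimate with relative error $\epsilon$, with probability at least $1-\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. Time counts arithmetic operations on real numbers, including real powers.

### 2.2 Characteristic functions of Gaussian states

Let $d=2^n$ and $N=2n$. Under the Jordan–Wigner map, each Pauli operator is proportional to the product of a unique set $S\subseteq[N]$ of Majorana operators. Call this Pauli operator $W_S$, and put $\chi_\rho(S)=\operatorname{tr}(\rho W_S)/\sqrt d$.

Gaussian states correspond to real skew-symmetric $N\times N$ matrices $\Gamma$ with $\|\Gamma\|\le1$. The pure ones are those with $\Gamma^2=-I$. Wick's theorem gives $\operatorname{tr}(\rho W_S)=\pm\operatorname{Pf}\Gamma_S$, with an explicit sign (Bravyi, 2005). Queries are therefore easy. The other two operations of $\mathrm{SQ}_p$ concern

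$$
Z_p:=\sum_{S}|\operatorname{Pf}\Gamma_S|^p=d^{p/2}\|\chi_\rho\|_p^p,\qquad \mathcal D^{(p)}(S):=\frac{|\operatorname{Pf}\Gamma_S|^p}{Z_p}.
$$

### 2.3 The two-flip chain

Let $w\ge0$ be a weight supported on a parity class of $\{0,1\}^m$. From a state $x$, the *two-flip chain* stays put with probability $1/2$. Otherwise it picks a uniformly random adjacent string $y$ and moves there with probability $\min\{1,w(y)/w(x)\}$.

Its *relaxation time* $t_{\rm rel}$ is the inverse of its spectral gap on the support of $w$. If $w\le1$ and $w(\varnothing)=1$, then the chain started at $\varnothing$ is within total variation distance $\beta$ of the normalized weight after

$$
O\big(t_{\rm rel}\,(m+\log(1/\beta))\big)\tag{1}
$$

steps (Diaconis & Stroock, 1991).

## 3 Implementing sample and norm access

### 3.1 $\mathrm{SQ}_p$ for $p\le4$

**Theorem 1.** *Let $0<p\le4$, and let $A$ be a real skew-symmetric $N\times N$ matrix. The two-flip chain for $w(S)=|\operatorname{Pf}A_S|^p$ has relaxation time at most $2N^5$. Consequently, for every Gaussian state, $\mathcal D^{(p)}$ can be sampled to total variation error $\beta$ in $O(n^5(n+\log(1/\beta)))$ steps, and $Z_p$ has an FPRAS.*

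*Proof.* See Appendix B.

The exponent $4$ is the exact limit of this chain.

**Observation 1.** *Fix $p>4$. For every even $n$, there is a pure Gaussian state for which the two-flip chain started at $\varnothing$ needs $2^{(p/2-2)n}/n^{O(1)}$ steps to come within distance $1/4$ of $\mathcal D^{(p)}$.*

*Proof.* See Appendix C.

### 3.2 Sampling from a product of two Gaussian weights

For larger $p$ we run the chain on a different weight.

**Definition 1.** A *Wick function* is a function $\Psi:\{0,1\}^m\to\mathbb R$, supported on a parity class, such that

$$
\sum_{r=1}^{l}(-1)^r\,\Psi(x^{i_r})\Psi(y^{i_r})=0\tag{2}
$$

whenever $x$ and $y$ differ exactly in the positions $i_1<\dots<i_l$. For $R\ge1$, it is *$R$-flat* if it has no zero on its parity class and $|\Psi(y)|\le R|\Psi(x)|$ for all adjacent $x,y$.

For every real skew-symmetric $A$, the map $S\mapsto\operatorname{Pf}A_S$ is a Wick function (Dress & Wenzel, 1995).

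**Theorem 2.** *Let $\Psi\not\equiv0$ and $G$ be Wick functions on the same parity class of $\{0,1\}^m$, and let $G$ be $R$-flat. The two-flip chain for $w=\Psi^2G^2$ has relaxation time at most $2m^4R^4$.*

*Proof.* See Appendix D.

For constant $G$, the weight is determinantal, and rapid mixing of local walks is known (Alimohammadi et al., 2021; Anari, 2026). The second factor lets us impose soft parity constraints on disjoint groups of bits of any size.

### 3.3 Norm access for every even $p$

**Theorem 3.** *Given real skew-symmetric $N\times N$ matrices $\Gamma^{(1)},\dots,\Gamma^{(k)}$ of norm at most $1$, the quantity*

$$
Z=\sum_{S\subseteq[N]}\ \prod_{j=1}^k\det\Gamma^{(j)}_S\tag{3}
$$

*has an FPRAS whose running time is polynomial in both $N$ and $k$. In particular, this holds for $Z_{2k}$ of every pure or mixed Gaussian state.*

*Proof.* See Appendix E.

The norm bound is exactly the condition for the matrices to describe quantum states. It is also the boundary of tractability.

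**Observation 2.** *The partition function of every zero-field ferromagnetic Ising model is an instance of (3), up to an explicit factor. For any fixed $c>1$, approximating (3) within a factor of $2$ is NP-hard if matrices of norm up to $c$ are allowed.*

*Proof.* See Appendix F.

## 4 Applications to DFE and stabilizer entropies

### 4.1 DFE for Gaussian targets

Let $\rho$ be pure, and put $\kappa=Z_1/d$. DFE with $L^1$ sampling uses $O(\kappa^2\epsilon^{-2}\log(1/\delta))$ Pauli measurements (Cha et al., 2025; see also Fawzi et al., 2024). Theorem 1 supplies the classical part of this protocol.

**Corollary 1.** *For a pure Gaussian target $\rho$ and an unknown state $\sigma$, there is a protocol with the following guarantee. With probability at least $1-\delta$, it estimates $\operatorname{tr}(\rho\sigma)$ to additive error $\epsilon$ from $O(\kappa^2\epsilon^{-2}\log(2/\delta))$ Pauli measurements, using classical time $\operatorname{poly}(n,1/\epsilon,\log(1/\delta))$ per measurement.*

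*Proof.* See Appendix G.

### 4.2 Stabilizer Rényi entropies

The stabilizer Rényi entropy of a pure state is $M_\alpha=(1-\alpha)^{-1}\log(Z_{2\alpha}/d)$ (Leone et al., 2022). For integers $\alpha\ge2$ it is a magic monotone (Leone & Bittel, 2024). Taking logarithms in Theorems 1 and 3 gives the following.

**Corollary 2.** *For every pure Gaussian state, $M_\alpha$ can be estimated to additive error $\epsilon$, with probability $1-\delta$, in time $\operatorname{poly}(n,\alpha,1/\epsilon,\log(1/\delta))$. This holds for every integer $\alpha\ge2$ and for every fixed $\alpha\in(0,2)\setminus\{1\}$.*

## 5 Discussion

Two cases remain open: sampling from $\mathcal D^{(p)}$ for $p>4$, and approximating $Z_p$ for $p>4$ that is not an even integer. Observation 1 excludes only one chain, and the algorithm of Theorem 3 samples a dual model rather than $\mathcal D^{(p)}$.

We have not optimized the polynomial bounds. Corollary 1 removes the classical obstacle to $L^1$ DFE, but $\kappa$ itself may be exponential in $n$. Theorem 1 lets one estimate $\kappa$ before making any measurement.

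## 6 Conclusion

For a fermionic Gaussian state, the covariance matrix provides approximate $\mathrm{SQ}_p$ access to the characteristic function for all $p\le4$, and approximate norm access for all even $p$. The second fact follows from a mixing theorem for products of two Gaussian weights. This theorem extends the Jerrum–Sinclair method to weights defined by Pfaffians of arbitrary sign.

## Appendix A. Two common lemmas

Let $w$ be a weight on a parity class $\Omega\subseteq\{0,1\}^m$, and let $f:\Omega\to\mathbb R$. Define

$$
\mathcal V_w(f)=\min_{s\in\mathbb R}\sum_xw(x)(f(x)-s)^2,\qquad
\mathcal E_w(f)=\sum_{\{x,y\}\text{ adjacent}}\min\{w(x),w(y)\}\,(f(x)-f(y))^2 .
$$

If $\mathcal V_w\le C\mathcal E_w$ for all $f$, then $t_{\rm rel}\le m(m-1)C$.

Write a string as $c\tau$, where $c$ is its first bit and $\tau=(\tau_2,\dots,\tau_m)$ is its *tail*. Each tail has exactly one completion $c\tau\in\Omega$, and we call that $c$ its *type*. We abbreviate the values of $w$ and $f$ at this completion by $w(\tau)$ and $f(\tau)$. Let $z_c$ be the total weight of type $c$. For a function $F$ of the tail, let $\bar F_c$ be its $w$-weighted mean over type $c$.

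An *edge in direction $i$* is a pair of tails $e=\{\tau,\tau^i\}$. It has one endpoint $e_0$ of type $0$ and one endpoint $e_1$ of type $1$.

Let $K(\tau)=\{\tau,\tau^2,\dots,\tau^m\}$. Let $f^*(\tau)$ be the value of $f$ at a heaviest element of $K(\tau)$, and put

$$
\mathcal Q=\sum_\tau\sum_{\eta\in K(\tau)}w(\eta)\,(f(\eta)-f^*(\tau))^2 .
$$

The completions of the tails in $K(\tau)$ are the Hamming neighbors of the string outside $\Omega$ with tail $\tau$. They are therefore pairwise adjacent, and every nonzero term of $\mathcal Q$ is a term of $\mathcal E_w(f)$. An adjacent pair has exactly two common Hamming neighbors, so $\mathcal Q\le2\mathcal E_w(f)$.

**Lemma 1.** *Consider a family of weights on at most $m$ bits that is closed under fixing the first bit. Suppose that every member with $z_0,z_1>0$ satisfies*

$$
\frac{z_0z_1}{z_0+z_1}(\bar f_0-\bar f_1)^2\le C\mathcal Q\quad\text{for all }f.\tag{4}
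$$

*Then every nonzero member has $t_{\rm rel}\le2Cm^3$.*

*Proof.* Let $w_0,w_1$ be the two restrictions of $w$. Then $\mathcal V_w$ equals $\mathcal V_{w_0}+\mathcal V_{w_1}$ plus the left side of (4), which is read as zero if $z_0z_1=0$. Also $\mathcal E_{w_0}+\mathcal E_{w_1}\le\mathcal E_w$. Induction on the number of bits gives $\mathcal V_w\le2Cm\,\mathcal E_w$. ∎

The next lemma is the usual annealing argument.

**Lemma 2.** *Let $N\ge2$. Let the weight $w\le1$ and the function $h:\{0,1\}^m\to\{0,\dots,N\}$ be computable in polynomial time, with $w(\varnothing)=1$ and $h(\varnothing)=0$. Put $Y(\theta)=\sum_xw(x)\theta^{h(x)}$, where $0^0=1$. Suppose that $Y(\theta)\le(1+\theta)^NY(0)$ for $0\le\theta\le1$. Suppose also that the chain for $w\theta^h$ has polynomial relaxation time for $1/(2N)\le\theta\le1$. Then $Y(0)/Y(1)$ has an FPRAS.*

*Proof.* Let $\theta_i=(1-1/N)^i$, and let $L=O(N\log N)$ be the first index with $\theta_L\le1/N$. Then $\theta_L\ge1/(2N)$, and

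$$
\frac{Y(0)}{Y(1)}=\Pr\nolimits_{\theta_L}[h=0]\ \prod_{i=0}^{L-1}\mathbb E_{\theta_i}\big[(1-1/N)^h\big],
$$

where the subscript $\theta$ denotes the distribution proportional to $w\theta^h$.

Each factor is the mean of a $[0,1]$-valued variable. The first is at least $(1+1/N)^{-N}>1/4$, and the others are at least $(1-1/N)^N\ge1/4$. By Hoeffding's inequality, $O(L^2\epsilon^{-2}\log(2L/\delta))$ samples per factor estimate all factors to relative error $\epsilon/(2L+2)$, with probability $1-\delta/2$. By (1), these samples can be generated in polynomial time with combined total variation error $\delta/2$. ∎

## Appendix B. Proof of Theorem 1

We use two known facts.

**Fact 1** (Anari et al., 2019, Corollary 1.8; Brändén & Huh, 2020). *Let $V$ be a real matrix with $m\ge2$ rows, and let $0<q\le2$. Write $V_B$ for its submatrix on the columns $B$. The polynomial $\sum_{|B|=m}|\det V_B|^q\prod_{b\in B}t_b$ is Lorentzian. In particular, after taking $m-2$ derivatives in nonnegative directions and setting some variables to zero, its Hessian has at most one positive eigenvalue.*

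**Fact 2** (Cayley; see Knuth, 1996). *Let $A$ be skew-symmetric, and let $i,l\notin S$ be distinct. Up to sign, $\det A_{S\cup\{i\},S\cup\{l\}}$ equals $\operatorname{Pf}A_S\operatorname{Pf}A_{S\cup\{i,l\}}$ if $|S|$ is even, and $\operatorname{Pf}A_{S\cup\{i\}}\operatorname{Pf}A_{S\cup\{l\}}$ if $|S|$ is odd.*

Let $V$ be a real $m\times2m$ matrix whose columns are grouped in pairs $(i,0),(i,1)$. Put $\lambda(B)=|\det V_B|^{p/2}$. A string $x$ selects the columns $(i,x_i)$, which defines $\lambda(x)$.

For an edge $e=\{\tau,\tau^i\}$, consider column sets that follow $\tau$ outside pairs $1$ and $i$. Let $\lambda^-(e)$ be the weight of the one that omits pair $1$ and contains pair $i$. Let $\lambda^+(e)$ be the weight of the one that contains pair $1$ and omits pair $i$.

The next lemma is a form of the single-defect transport argument of OpenAI (2026). We claim no novelty for it and include a proof for completeness.

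**Lemma 3.** *Let $f,F$ be functions of the tail. Put $z_c=\sum_\tau\lambda(c\tau)$, assume $z_0,z_1>0$, and put $\bar f_c=\sum_\tau\lambda(c\tau)f(\tau)/z_c$. Then*

$$
(\bar f_0-\bar f_1)^2\le\frac{z_0+z_1+2\sum_e\lambda^+(e)}{z_0z_1}
\Big[\sum_{c,\tau}\lambda(c\tau)(f(\tau)-F(\tau))^2+\frac12\sum_{e=\{\tau,\eta\}}\lambda^-(e)(F(\tau)-F(\eta))^2\Big].\tag{5}
$$

*Proof.* By continuity, we may assume that all maximal minors of $V$ are nonzero.

For $2\le i\le m+1$, a prefix $\nu=(\nu_2,\dots,\nu_{i-1})$ selects one column from each of the pairs $2,\dots,i-1$. Let $H_\nu$ be the set of unselected columns in pairs $1,\dots,i-1$. Define the following weights.

- For $a\in H_\nu$, let $\zeta_a$ be the total weight of the sets consisting of the selected columns, $a$, and one column from each of the pairs $i,\dots,m$.
- For $l\ge i$ and distinct $a,b\in H_\nu$, let $P^l_{ab}$ be the total weight of the sets consisting of the selected columns, $a$, $b$, and one column from each of the pairs $i,\dots,m$ other than $l$. Put $P^l_{aa}=0$.

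For every prefix we construct $u\in\mathbb R^{H_\nu}$ with $\zeta\cdot u=0$, and we track

$$
\Phi_\nu=\sum_a\zeta_au_a^2-\sum_{l\ge i}u^\top P^lu .
$$

For the empty prefix, take $u=(1/z_0,-1/z_1)$. Then $\Phi$ is the prefactor in (5).

To extend $\nu$, split $\zeta=\zeta^0+\zeta^1$ according to the column used in pair $i$. Put $\xi=\zeta^0\cdot u=-\zeta^1\cdot u$. Let $y>0$ be the total weight of the sets consisting of the selected columns, both columns of pair $i$, and one column from each later pair.

The child $\nu c$ has one new unselected column, $(i,1-c)$, whose $\zeta$-value is $y$. Keep the old entries of $u$. Give the new column the value $-\xi/y$ if $c=0$, and $\xi/y$ if $c=1$. Both children then satisfy $\zeta\cdot u=0$.

For $l>i$, the entries of $P^l$ that involve the new column are the same in the two children. Their contributions cancel, and so

$$
\Phi_{\nu0}+\Phi_{\nu1}-\Phi_\nu=u^\top P^iu+2\xi^2/y.\tag{6}
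$$

Apply Fact 1 with $q=p/2$. Differentiate once in each selected column and once in the sum of the two coordinate directions of each pair $l>i$. Then set the variables of those later pairs to zero. The resulting Hessian is

$$
\mathcal H=\begin{pmatrix}P^i&\zeta^0&\zeta^1\\(\zeta^0)^\top&0&y\\(\zeta^1)^\top&y&0\end{pmatrix}.
$$

The vector $v=(0,1,1)$ has $v^\top\mathcal Hv=2y>0$, and $v'=(u,\xi/y,-\xi/y)$ has $v^\top\mathcal Hv'=0$. Since $\mathcal H$ has at most one positive eigenvalue, $v'^\top\mathcal Hv'\le0$. This quantity equals the right side of (6). Hence the sum of $\Phi_\tau$ over all complete tails is at most the prefactor in (5).

At a complete tail $\tau$, the columns of pair $1$ have $\zeta$-values $\lambda(0\tau),\lambda(1\tau)$ and $u$-values $1/z_0,-1/z_1$. The unselected column of pair $i$ has $\zeta$-value $\lambda^-(\{\tau,\tau^i\})$. Its $u$-value $u_i(\tau)$ satisfies $u_i(\tau^i)=-u_i(\tau)$ by construction. Multiplying $\zeta\cdot u=0$ by $F(\tau)$ and summing over $\tau$ therefore gives

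$$
\bar f_0-\bar f_1=\sum_{c,\tau}\lambda(c\tau)\frac{(-1)^c}{z_c}(f(\tau)-F(\tau))-\sum_{\tau,i}\lambda^-(\{\tau,\tau^i\})\,u_i(\tau)\,\frac{F(\tau)-F(\tau^i)}2 .
$$

Since $\Phi_\tau=\sum_a\zeta_au_a^2$, the Cauchy–Schwarz inequality yields (5). ∎

*Proof of Theorem 1.* Take $m=N$ and $V=[\,I\mid A\,]$, pairing the $i$-th columns of the two blocks. Yang et al. (2026) use a paired matrix of this form in a different fermionic problem. Then $\lambda(S)=|\det A_S|^{p/2}=w(S)$.

By Fact 2, a column set with one empty pair and one full pair has weight $\sqrt{w(x)w(y)}$. Here $x,y$ are the two strings of the parity class that agree with it on all other pairs.

This property survives fixing the first bit to $c$. If column $(1,c)$ is zero, the restricted weight vanishes. Otherwise, project the other pairs onto the orthogonal complement of that column and rescale. It therefore suffices to verify (4) for all weights with this property.

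For such a weight, $\lambda^\pm(e)=\sqrt{w(e_0)w(e_1)}$. By the AM–GM inequality, $2\sum_e\lambda^+(e)\le(m-1)(z_0+z_1)$. The prefactor in (5) is thus at most $m(z_0+z_1)/(z_0z_1)$.

Take $F=f^*$. A heavier endpoint $\eta$ of an edge $e$ lies in both $K(e_0)$ and $K(e_1)$, and

$$
\tfrac12\lambda^-(e)(F(e_0)-F(e_1))^2\le w(\eta)\big[(f(\eta)-f^*(e_0))^2+(f(\eta)-f^*(e_1))^2\big].
$$

So the bracket in (5) is bounded by a sum of terms of $\mathcal Q$, each used at most $m$ times. This proves (4) with $C=m^2$. Lemma 1 gives $t_{\rm rel}\le2N^5$.

For $A=\Gamma$, we have $w\le1$ and $w(\varnothing)=1$, so (1) gives the sampler. For the norm, apply Lemma 2 with $h(S)=|S|$. The weight $w\theta^h$ comes from the matrix $\theta^{2/p}\Gamma$. Moreover $Y(0)=1$, $Y(1)=Z_p$, and $Y(\theta)\le(1+\theta)^N$. ∎

## Appendix C. Proof of Observation 1

For a real $n\times n$ matrix $O$, put

$$
\Gamma[O]=\begin{pmatrix}0&O\\-O^\top&0\end{pmatrix}.
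$$

Write $S=(I,J)$ according to the two blocks. Then $|\operatorname{Pf}\Gamma[O]_S|$ equals $|\det O_{I,J}|$ if $|I|=|J|$, and is zero otherwise. If $O$ is orthogonal, the state is pure.

For orthogonal $O$, let $L_r$ be the total weight of the level $|I|=|J|=r$. Complementary minors of $O$ have equal absolute values, so $L_r=L_{n-r}$.

Take $O$ Haar random and $r=n/2$. A squared $r\times r$ minor is distributed as a product of independent $\operatorname{Beta}(i/2,r/2)$ variables, $1\le i\le r$ (Muirhead, 1982, Section 3.3). For $s=\lceil p/2\rceil$, the $s$-th moment of the $i$-th variable is at most $((i+2s)/(i+r))^s$. Jensen's inequality gives

$$
\mathbb E L_r\le\binom nr^2\left(\binom{r+2s}{r}\Big/\binom nr\right)^{p/2}\le n^{O(1)}2^{-(p/2-2)n}.
$$

Fix an $O$ that satisfies this bound.

Since $w(\varnothing)=1$, reversibility implies that the chain is at level $r$ with probability at most $L_r$ at each time. One step changes the level by at most one. For fewer than $1/(4L_r)$ steps, the chain therefore stays below level $r$ with probability greater than $3/4$. Those levels have stationary probability at most $1/2$. ∎

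## Appendix D. Proof of Theorem 2

We need a real version of the construction of Walgate et al. (2000).

**Lemma 4.** *If $u,v\in(\mathbb R^2)^{\otimes r}$ have equal norms, then there is an orthonormal basis of product vectors $\omega$ such that $|\langle\omega,u\rangle|=|\langle\omega,v\rangle|$ for every $\omega$.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. For a unit vector $t\in\mathbb R^2$, let $u_t,v_t$ be the contractions of the first tensor factor with $t$. Put $q(t)=\|u_t\|^2-\|v_t\|^2$. Since $q(t)+q(t^\perp)=0$, continuity gives a $t$ with $q(t)=q(t^\perp)=0$. Apply the induction hypothesis to $(u_t,v_t)$ and to $(u_{t^\perp},v_{t^\perp})$. Tensor the two bases with $t$ and $t^\perp$, respectively. ∎

*Proof of Theorem 2.* Fixing the first bit preserves (2) and flatness. By Lemma 1, it suffices to prove (4) with $C=mR^4$.

Define vectors indexed by tails,

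$$
\phi_c(\tau)=\Psi(c\tau)G(c\tau),\qquad c\in\{0,1\}.
$$

The vector $\phi_c$ is supported on type $c$, and $\|\phi_c\|^2=z_c>0$.

*Step 1: a signed decomposition.* Put $s_i(\tau)=(-1)^{\tau_2+\dots+\tau_{i-1}}$. This sign is the same at both ends of an edge in direction $i$. Let $\Xi$ be any Wick function, and let $\bar c=1-c$. Isolating the first term of (2) for the strings $\bar c\tau$ and $c\eta$ gives

$$
\Xi(c\tau)\,\Xi(\bar c\eta)=\sum_{i:\,\tau_i\ne\eta_i}s_i(\tau)s_i(\eta)\,\Xi(\bar c\tau^i)\,\Xi(c\eta^i).\tag{7}
$$

For an edge $e$ in direction $i$, define

$$
a(e)=s_i(e_0)\,\Psi(1e_1)\,G(0e_0),\qquad b(e)=s_i(e_0)\,\Psi(0e_0)\,G(1e_1).
$$

If $\tau$ has type $c$ and $\eta$ has type $\bar c$, then

$$
\phi_c(\tau)\,\phi_{\bar c}(\eta)=\sum_{i:\,\tau_i\ne\eta_i}a(\{\tau,\tau^i\})\,b(\{\eta,\eta^i\}).\tag{8}
$$

For $c=0$, this is (7) for $\Psi$, multiplied by $G(0\tau)G(1\eta)$. For $c=1$, it is (7) for $G$, multiplied by $\Psi(1\tau)\Psi(0\eta)$.

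*Step 2: an orthogonal matrix exchanging the two vectors.* Apply Lemma 4 to $\phi_0/\sqrt{z_0}$ and $\phi_1/\sqrt{z_1}$. For suitable signs $\varepsilon_\omega$, the orthogonal matrix

$$
U=\sum_\omega\varepsilon_\omega\,\omega\omega^\top
$$

exchanges these two unit vectors. Each $\omega$ is a product vector, so $\omega(\tau)\omega(\eta)$ is unchanged when the bits $\tau_i$ and $\eta_i$ are swapped. Hence

$$
U(\tau,\eta)=U(\tau^i,\eta^i)\qquad\text{whenever }\tau_i\ne\eta_i.\tag{9}
$$

Since $U\phi_1=\sqrt{z_1/z_0}\,\phi_0$ and $U\phi_0=\sqrt{z_0/z_1}\,\phi_1$, every function $F$ of the tail satisfies

$$
\sqrt{z_0z_1}\,(\bar F_0-\bar F_1)=\sum_{\tau,\eta}F(\tau)\,U(\tau,\eta)\big[\phi_0(\tau)\phi_1(\eta)-\phi_1(\tau)\phi_0(\eta)\big].\tag{10}
$$

*Step 3: cancellation.* Substitute (8) into (10). For $t\in\{0,1\}$, let $E_{i,t}$ be the set of edges $e$ in direction $i$ with $(e_0)_i=t$. These sets partition the edges.

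For edges $e,g$ in direction $i$, the positive part of (10) contributes a term with $(\tau,\eta)=(e_0,g_1)$. The negative part contributes one with $(\tau,\eta)=(e_1,g_0)$. In both cases, the condition $\tau_i\ne\eta_i$ says that $e$ and $g$ lie in the same set $E_{i,t}$. By (9), $U(e_1,g_0)=U(e_0,g_1)$ for such a pair. Therefore

$$
\sqrt{z_0z_1}\,(\bar F_0-\bar F_1)=\sum_{i,t}\ \sum_{e,g\in E_{i,t}}(F(e_0)-F(e_1))\,a(e)\,U(e_0,g_1)\,b(g).
$$

The edges in $E_{i,t}$ are disjoint. Thus $(U(e_0,g_1))_{e,g\in E_{i,t}}$ is a submatrix of $U$ and has norm at most $1$. The Cauchy–Schwarz inequality gives

$$
z_0z_1(\bar F_0-\bar F_1)^2\le\Big(\sum_ea(e)^2(F(e_0)-F(e_1))^2\Big)\Big(\sum_gb(g)^2\Big).\tag{11}
$$

*Step 4: flatness.* The strings $0e_0$ and $1e_1$ are adjacent. Hence $a(e)^2\le R^2w(e_1)$ and $b(e)^2\le R^2w(e_0)$. In particular, $\sum_gb(g)^2\le mR^2z_0$.

Choose $F=f^*$ on type $0$ and $F=f$ on type $1$. Then (11) gives

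$$
z_1(\bar F_0-\bar f_1)^2\le mR^4\sum_ew(e_1)\,(f(e_1)-f^*(e_0))^2 .
$$

Jensen's inequality gives

$$
z_0(\bar f_0-\bar F_0)^2\le\sum_{\tau\text{ of type }0}w(\tau)\,(f(\tau)-f^*(\tau))^2 .
$$

The two sums consist of disjoint collections of terms of $\mathcal Q$. By Cauchy–Schwarz once more,

$$
\frac{z_0z_1}{z_0+z_1}(\bar f_0-\bar f_1)^2\le z_0(\bar f_0-\bar F_0)^2+z_1(\bar F_0-\bar f_1)^2\le mR^4\mathcal Q .\qquad∎
$$

## Appendix E. Proof of Theorem 3

The first lemma is the Gaussian case of the self-duality of the $L^2$ Pauli distribution (Gross et al., 2021).

**Lemma 5.** *Let $\Gamma$ be real and skew-symmetric with $\Gamma^2=-I$. Draw $T$ with probability $\det\Gamma_T/\det(I+\Gamma)$. Then $\mathbb E(-1)^{|S\cap T|}=\det\Gamma_S$ for every $S$.*

*Proof.* Let $\Pi$ be the coordinate projection onto $S$. Expanding in principal minors, the expectation equals $\det(I+(I-2\Pi)\Gamma)/\det(I+\Gamma)$. Since $(I+\Gamma)^{-1}=(I-\Gamma)/2$, this is $\det(I-\Pi-\Pi\Gamma)=\det(-\Gamma_S)=\det\Gamma_S$. ∎

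**Lemma 6.** *Partition $[m]$ into consecutive intervals $B_1,B_2,\dots$, and choose $t_a\in[\sqrt\theta,1]$, where $0<\theta\le1$. On even sets, define*

$$
G(x)=\prod_{a:\ |x\cap B_a|\text{ odd}}t_a,
$$

*and set $G=0$ on odd sets. Then $G$ is a $(1/\theta)$-flat Wick function.*

*Proof.* Two flips change the parities of at most two intervals, which gives flatness.

Define a skew-symmetric matrix $C$ as follows. For $i<l$ with $i\in B_a$ and $l\in B_b$, let $C_{il}=1$ if $a=b$, and $C_{il}=t_at_b$ otherwise. We show that $G(x)=\operatorname{Pf}C_x$.

Suppose that two consecutive elements $i<l$ of $x$ lie in one interval. Their rows in $C_x$ agree outside the positions $i,l$. Subtracting row and column $l$ from row and column $i$ leaves only the entry $C_{il}=1$ in row $i$. So deleting $i$ and $l$ changes neither $\operatorname{Pf}C_x$ nor $G(x)$.

We may thus assume that $x$ meets each interval at most once. Then $C_x=DJD$, where $D$ is diagonal with the relevant entries $t_a$, and $J$ is skew-symmetric with all entries above the diagonal equal to $1$. The same deletion argument gives $\operatorname{Pf}J=1$. Hence $\operatorname{Pf}C_x=\det D=G(x)$. ∎

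*Proof of Theorem 3.* We may assume $N\ge2$.

*Purification.* For each input $\Gamma$, compute a factorization $I+\Gamma^2=BB^\top$ with $B$ of full column rank. Since $\Gamma$ commutes with $BB^\top$, there is a unique $\Gamma'$ with $\Gamma B=-B\Gamma'$. The commutation relation reads $-B\Gamma'B^\top=B\Gamma'^\top B^\top$, so $\Gamma'$ is skew-symmetric. Also $B\Gamma'^2=\Gamma^2B=B(B^\top B-I)$, so $\Gamma'^2=B^\top B-I$. It follows that

$$
\widetilde\Gamma=\begin{pmatrix}\Gamma&B\\-B^\top&\Gamma'\end{pmatrix}
$$

is skew-symmetric with square $-I$, and so has even order. Pad it to order $2N$ with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

*The dual model.* A configuration $x=(T_1,\dots,T_k)$ consists of $k$ subsets of $[2N]$, so it has $m=2Nk$ bits. With $\oplus$ denoting symmetric difference, put

$$
w(x)=\prod_j\det\widetilde\Gamma^{(j)}_{T_j},\qquad X=[N]\cap(T_1\oplus\dots\oplus T_k),\qquad h(x)=|X| .
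$$

We have $0\le w\le1$ and $w(\varnothing)=1$. Under the distribution proportional to $w$, the sets $T_j$ are independent. Lemma 5 and Fourier inversion give, for every $J\subseteq[N]$,

$$
\Pr[X=J]=2^{-N}\sum_{S\subseteq[N]}(-1)^{|S\cap J|}\prod_j\det\Gamma^{(j)}_S .
$$

In the notation of Lemma 2, the case $J=\varnothing$ says that

$$
Z=2^N\,Y(0)/Y(1).
$$

All the determinants are nonnegative, so $\Pr[X=J]\le\Pr[X=\varnothing]$. Summing with weights $\theta^{|J|}$ gives $Y(\theta)\le(1+\theta)^NY(0)$.

*Mixing.* Order the bits $(a,j)\in[2N]\times[k]$ lexicographically, so that each $B_a=\{a\}\times[k]$ is an interval. Let $A$ be the direct sum of the matrices $\widetilde\Gamma^{(j)}$, written in this order, and put $\Psi(x)=\operatorname{Pf}A_x$. Then $\Psi^2=w$.

Take $G$ from Lemma 6, with $t_a=\sqrt\theta$ for $a\le N$ and $t_a=1$ otherwise. Then $w\theta^h=\Psi^2G^2$. By Theorem 2, the relaxation time for $\theta\ge1/(2N)$ is at most

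$$
2m^4\theta^{-4}=O(k^4N^8).
$$

Lemma 2 completes the proof. ∎

## Appendix F. Proof of Observation 2

Consider a graph on $[n]$, and use the matrices $\Gamma[O]$ of Appendix C, which satisfy $\|\Gamma[O]\|=\|O\|$. Include one factor in which $O$ is the identity. This restricts (3) to sets $S=(J,J)$.

For each edge $e$, include $\Gamma[O_e]$, where $O_e$ rotates the two coordinates of $e$ by an angle $\varphi_e$ and fixes the others. This factor equals $\cos^2\varphi_e$ if $J$ contains exactly one endpoint of $e$, and $1$ otherwise. Hence

$$
Z=\sum_{J\subseteq[n]}\ \prod_{e\text{ cut by }J}\cos^2\varphi_e .
$$

Up to normalization, this is the general zero-field ferromagnetic Ising partition function.

Now replace each rotation by $\left(\begin{smallmatrix}\cosh\varphi&\sinh\varphi\\\sinh\varphi&\cosh\varphi\end{smallmatrix}\right)$, where $\exp\varphi\in(1,c]$ is rational. The norm becomes $\exp\varphi$, and a cut edge contributes $\cosh^2\varphi>1$. Repeat each edge factor $O(n)$ times, so that a cut edge contributes some $\Lambda>2^{n+2}$. If the maximum cut has size $\mu$, then $\Lambda^\mu\le Z\le2^n\Lambda^\mu$. An estimate within a factor of $2$ therefore determines $\mu$. ∎

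## Appendix G. Proof of Corollary 1

Use Theorem 1 to compute $\hat\kappa$ with $|\hat\kappa/\kappa-1|\le\epsilon/3$, with failure probability $\delta/2$.

In each round, sample $S$ from $\mathcal D^{(1)}$ with total variation error $\epsilon/(6\hat\kappa)$. Since $1\le\kappa\le d$, this takes polynomial time. Measure $W_S$ on $\sigma$, and multiply the outcome by $\operatorname{sgn}\chi_\rho(S)$. With exact sampling, the resulting $\pm1$ variable has mean

$$
\frac1{Z_1}\sum_S\operatorname{tr}(\rho W_S)\operatorname{tr}(\sigma W_S)=\frac{\operatorname{tr}(\rho\sigma)}{\kappa}.
$$

Output $\hat\kappa$ times the average of $\lceil18\hat\kappa^2\epsilon^{-2}\ln(4/\delta)\rceil$ independent rounds. The error in $\hat\kappa$ and the sampling bias each contribute at most $\epsilon/3$. By Hoeffding's inequality, the statistical error exceeds $\epsilon/3$ with probability at most $\delta/2$. ∎
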